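\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\def\eproof{\hbox{\hskip3pt\vrule width4pt height8pt depth1.5pt}}

\begin{document}

\title{A Law of Large Numbers for the Robust Atoms\\ of Networks with Independent Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When people adopt a behavior once a large enough share of their friends do, a network's robust `atoms' are the groups who act alike in every equilibrium that survives an interval of thresholds.
We show that these atoms are asymptotically nonrandom in every model in which links among $n$ people form independently and the smallest expected degree, $d$, grows faster than $\log n$.
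With high probability they agree with a deterministic partition, up to a shift of order $\sqrt{\log n/d}$ in the thresholds.
This requires no blocks, symmetry, or smoothness, and the rate cannot be improved in general.
The value of optimal seeding obeys the same law.
The limit is given by the expected network if, for instance, the matrix of link probabilities has rank $o(d)$.
It can otherwise be very different: in a symmetric model with many blocks, we find two transitions beyond which, for explicit ranges of thresholds, every person is a separate atom.

\medskip
\textsc{JEL Classification Codes:} D85, C72, Z13

\textsc{Keywords:} Social Networks, Random Graphs, Coordination, Conventions, Atoms, Community Detection, Seeding, Concentration of Measure
\end{abstract}

\section{Introduction}

People choose technologies, languages, and programs with an eye to what their friends choose. A policymaker who wants to influence such choices needs to know whose behaviors are tied together. \cite{js} answer this with the \emph{atoms} of a network: two people are in the same atom if no equilibrium of a threshold coordination game separates them. To guard against noise, they propose using \emph{robust} equilibria, which survive a whole interval of thresholds.

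Any observed network is partly accidental. Some friendships formed by chance, and a survey misses others. Would another draw of the network have the same atoms? Jackson and Storms show that robust atoms do not cut across the blocks of a stochastic block model, provided each person expects many friends in every block. That excludes a society of many schools or villages, since a person then has no friends in most of them. It also excludes societies that have no blocks.

There is reason to doubt that anything holds in general. For example, consider a society of many small villages in which people have seventy percent of their friends at home and the rest scattered at random. Suppose that thresholds lie between $.4$ and $.6$. Let about half of the villages adopt, and pick half of the residents of one village. If there are enough villages, we can choose the adopting ones so that nearly all the outside friends of those residents adopt, and nearly none of the outside friends of the other residents do. The first group then sees a share of about $.65$ adopting, and the second sees about $.35$. This is a robust equilibrium. It separates statistically identical people, and it is built out of accidents in the links, so it disappears when the links are drawn again.

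Our main result is that the atoms are nonrandom even when the equilibria that define them are not. Take any model in which links among $n$ people form independently, with arbitrary probabilities, and let $d$ be the smallest expected degree. For each interval of thresholds we define a deterministic partition, the \emph{population atoms}. With high probability, the realized and population atoms agree for all intervals at once, up to moving the ends of the interval by a constant times $\sqrt{\log n/d}$. Thus, the only requirement is that degrees grow faster than $\log n$. The same holds for the largest diffusion attainable with any given number of seeds.

The reason is a general property of such models. If a set of networks has probability at least one half, then a typical network can be moved into that set by changing a small fraction of \emph{every} person's friendships. Changing a small fraction of all friendships would not be enough, since one unhappy person can upset an equilibrium. Robust equilibria survive changes that are small for everyone.

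We then ask what the population atoms are. The natural guess is that they are the atoms of the \emph{expected network}, in which each link is replaced by its probability. We prove this guess when $d$ is also large compared with the number of distinct social circles from which a person's friends are drawn. This covers block models with $o(d)$ blocks, other models of rank $o(d)$, and a standard spatial model. It also gives a condition under which a survey of an arbitrary network recovers that network's robust equilibria.

Beyond that range the guess can fail, as the example suggests. In a symmetric model with $K$ blocks of size $m$, the atomic structure changes when $K$ passes $d$, and again when $K$ passes $md$. After the second transition, blocks break into singletons whenever the interval of thresholds is narrower than both the inside and the outside share of a person's friends.

\paragraph{The Related Literature.}

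The game and the notion of cohesion come from \cite{morris}. Atoms, robust conventions, and the seeding process come from \cite{js}, whose result on block models builds on \cite{ms}. Our Theorem~\ref{meanfield} contains their conclusion that robust atoms do not split blocks. Our Theorem~\ref{planted} concerns models outside their assumptions.

Other work approximates behavior on a large network by a deterministic limit, including \cite{gj} for learning, \cite{po} for graphon games, and \cite{ept} for contagion. \cite{peski} studies coordination when preferences are random. Our first theorem differs in that it concerns the whole set of robust equilibria and holds even where the expected network gives the wrong answer.

The closest mathematical result is Theorem~2.2 of \cite*{mss}. For a permutation-invariant family of constant probability in $G(n,1/2)$, they show that most graphs can be moved into the family by changing $O(\sqrt{n/\log n})$ links at each node. They use this to study friendly bisections, which are balanced equilibria of the majority game (see also \citealp*{dgz}). Their bound is sharper than ours in that setting. Ours needs neither invariance nor equal probabilities, and it applies to sparse networks. \cite{altschuler} proves related concentration results for the margins of random feasibility problems. Our proof uses the sequential coupling of \cite{marton86,marton96} and the Hellinger process (see \citealp{jacod}), and controls that coupling separately at each node. The proof of our second theorem uses the contraction argument familiar from margin bounds in learning theory \citep{kp}, together with the spectral concentration of random graphs \citep{oliveira,tropp}.

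\section{A Model}

\subsection{Conventions and Atoms}

There is a set $N=\{1,\ldots,n\}$ of people, $n\ge2$, linked by an undirected network $g$. For $S\subset N$, let $s_i(S,g)$ be the fraction of $i$'s friends who are in $S$, taken to be zero if $i$ has no friends.

Given an interval of thresholds $Q=[l,u]$, a set $S$ of adopters is a \emph{$Q$-convention} if
\[
s_i(S,g)\ge u\ \text{ for all } i\in S,\qquad s_i(S,g)<l\ \text{ for all } i\notin S.
\]
For $0<l\le u<1$, this says that $S$ is an equilibrium for every threshold in $Q$. It is convenient to use the same two inequalities as the definition for any real pair $(l,u)$. We write
\[
Q^{+\delta}=[l-\delta,u+\delta],\qquad Q^{-\delta}=[l+\delta,u-\delta].
\]

A convention \emph{separates} two people if it contains exactly one of them. The partition $A(Q,g)$ into \emph{atoms} puts two people together if no $Q$-convention separates them. We write $\Pi\preceq\Pi'$ if the partition $\Pi$ is weakly coarser than $\Pi'$. A wider interval admits fewer conventions, so $A(Q^{+\delta},g)\preceq A(Q,g)$.

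\subsection{Seeding}

Given a threshold $q$ and a set of seeds who adopt initially, people whose share of adopting friends is at least $q$ are added until there are no more. Then adopters whose share is below $q$, including seeds, are removed until there are no more. Let $F(q,k,g)$ be the largest final number of adopters attainable with at most $k$ seeds. It is nonincreasing in $q$.

\subsection{Random Networks}

In an \emph{independent-link model}, each pair $ij$ is linked with probability $p_{ij}=p_{ji}\in[0,1]$, independently across pairs, and $p_{ii}=0$. Its law is denoted $\PP$. Models with latent types are covered by conditioning on the types. Let
\[
m_i=\sum_j p_{ij},\qquad d=\min_i m_i>0.
\]
The \emph{expected network} is the matrix $P$ with $P_{ij}=p_{ij}/m_i$. Its conventions and atoms are defined as above from the shares $s_i(S,P)=\sum_{j\in S}P_{ij}$. In a \emph{block model}, people are divided into blocks, and $p_{ij}$ for $i\ne j$ depends only on the blocks of $i$ and $j$.

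\section{The Atomic Structure of an Arbitrary Independent-Link Model}

Say that $i$ and $j$ are \emph{tied} at $Q$ if they are in the same atom of $A(Q,g)$ with probability more than $1/2$. The \emph{population atoms}, $A^*(Q)$, are the connected components of this relation. Let $F^*(q,k)$ be the smallest median of $F(q,k,g)$. Both objects depend only on the link probabilities.

\begin{theorem}\label{main}
Consider any independent-link model and let $\delta=80\sqrt{\log n/d}$. With probability at least $1-10/n$, both of the following hold.
\begin{itemize}
\item For every $Q=[l,u]$ with $l,u\in[0,1]$,
\[
A(Q^{+\delta},g)\ \preceq\ A^*(Q)\ \preceq\ A(Q^{-\delta},g).
\]
\item For every $q\in[0,1]$ and every budget $k\in\{1,\ldots,n\}$,
\[
F(q+\delta,k,g)\ \le\ F^*(q,k)\ \le\ F(q-\delta,k,g).
\]
\end{itemize}
\end{theorem}

We prove Theorem~\ref{main} by coupling the random network with a copy that is conditioned on an event, such as the event that two given people are separated. We reveal both networks one link at a time. Conditioning on a likely event carries little information, and we show that this limits the number of disagreements at each node to order $\sqrt{m_i\log n}$. A convention of the copy is then a convention of the original for a slightly narrower interval. The argument never counts conventions, which is why it needs no assumption about how many there are. All proofs are in the Appendix.

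The only approximation in the theorem is in the thresholds: no person is exempted, and no seeds are added. When $d/\log n\to\infty$, one observed network brackets the population atoms between its own atoms for two nearly identical intervals. Applying the theorem twice, it also brackets the atoms of an independent draw from the same model.

For block models, the theorem yields a dichotomy, however many blocks there are.

\begin{corollary}\label{dichotomy}
In any block model and for any $Q$, each block either lies within one population atom or consists entirely of singleton population atoms. On the event in Theorem~\ref{main}, the block lies within one atom of $A(Q^{+\delta},g)$ in the first case, and all of its members are singletons of $A(Q^{-\delta},g)$ in the second.
\end{corollary}

No other deterministic partition achieves a better rate in general.

\begin{proposition}\label{rate}
Let $k=k(n)\le\sqrt n$ be integers with $k/\log n\to\infty$, and let $Q=[1/2,3/4]$. There are independent-link models with $d=k+1/2$ and a constant $c>0$ such that, with $\delta=c\sqrt{\log n/d}$, every sequence of nonrandom partitions $\Pi_n$ satisfies
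\[
\PP\big(A(Q^{+\delta},g)\preceq\Pi_n\preceq A(Q^{-\delta},g)\big)\to0.
\]
\end{proposition}

Independence can be relaxed. Let $\nu$ be a law on networks that is absolutely continuous with respect to $\PP$. Write $g_i$ for the links involving $i$ and $g_{-i}$ for the others. Say that $\nu$ is \emph{locally $r$-close} to $\PP$ if
\[
\EE_\nu\left[\frac{\nu(g_i\mid g_{-i})}{\PP(g_i)}\right]\le e^r\qquad\text{for every } i.
\]
This holds, for instance, if $\nu(g)$ is proportional to $e^{H(g)}\PP(g)$ and rewiring any one person changes $H$ by at most $r$.

\begin{proposition}\label{dependent}
If $\nu$ is locally $r$-close to $\PP$ with $r\ge2\log n$, then with probability at least $1-15/n$ a network drawn from $\nu$ satisfies both conclusions of Theorem~\ref{main}, with the same $A^*$ and $F^*$ and with $\delta+32\sqrt{r/d}$ in place of $\delta$.
\end{proposition}

\section{Using the Expected Network to Find the Atoms}

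Theorem~\ref{main} does not say what the population atoms are. We now give a condition under which they can be read from the expected network. Define the \emph{diversity} of the model to be
\[
\Gamma=\max_i\Bigg(\sum_k\Big(\sum_j P_{ij}P_{jk}^2\Big)^{1/2}\Bigg)^2 .
\]
To interpret it, suppose that $i$'s friends are drawn evenly from $K$ circles, where members of a circle have the same potential contacts and different circles have disjoint ones. Then the term for $i$ equals $K$.

\begin{theorem}\label{meanfield}
Consider a sequence of independent-link models with $d/(\Gamma+\log n)\to\infty$, and fix $Q=[l,u]$ with $0<l<u<1$. There is a constant $C$, depending only on $Q$, such that the following hold with probability tending to one for $\gamma=C\sqrt{(\Gamma+\log n)/d}$.
\begin{itemize}
\item Every $Q$-convention of $g$ is a $Q^{-\gamma}$-convention of $P$.
\item Every $Q$-convention of $P$ is a $Q^{-\gamma}$-convention of $g$.
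\end{itemize}
In particular, $A(Q,g)\preceq A(Q^{-\gamma},P)$ and $A(Q,P)\preceq A(Q^{-\gamma},g)$.
\end{theorem}

The proof has two steps. First, each person's realized friends are a representative sample for all smoothed best responses in the expected network simultaneously. Second, the people whom this smoothed best response misclassifies would have to generate each other's errors, which a spectral bound rules out.

Two bounds make the condition easy to check.

\begin{lemma}\label{diversity}
(i) If $(p_{ij})$ agrees off the diagonal with a matrix of rank $K$ with entries in $[0,1]$, then $\Gamma\le K(1+1/d)^2$.
(ii) In every model, $\Gamma\le\max_i\sum_k\max_{j:\,p_{ij}>0}P_{jk}$.
\end{lemma}

In each of the following applications, $d/\log n\to\infty$ and $Q$ is fixed as in Theorem~\ref{meanfield}.

\begin{itemize}
\item \emph{Blocks.} A model with $K$ blocks satisfies (i), and the expected shares of two members of a block differ by at most $1/d$. Thus, if $K=o(d)$, then with probability tending to one no $Q$-convention splits a block. No lower bound on the degree between any particular pair of blocks is needed.

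\item \emph{Space.} Place people on a grid torus of fixed dimension $D$, and link pairs within sup-distance $R$ with a common probability. By (ii), $\Gamma\le2^{D+1}$. Since $R\to\infty$, adjacent grid points have expected shares within $o(1)$ of each other. So with probability tending to one the society is a single atom, however small $R$ is relative to the torus.

\item \emph{Surveys.} Fix any true network, and suppose that each link is observed independently with a common probability. Then $P$ gives the true shares. By (ii), $\Gamma$ is at most the largest ratio of a person's number of friends of friends to the smallest degree among that person's friends. If everyone's expected number of observed friends is also much larger than this ratio, then the observed and true networks have the same robust conventions, up to a vanishing shift in thresholds.
\end{itemize}

\section{The Atomic Structure of Societies with Many Blocks}

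Next, we show how the population atoms depart from those of the expected network. Consider $K$ blocks, each with $m$ people. Fix $\alpha\in(0,1)$ and let $\beta=1-\alpha$. Link probabilities are $\alpha d/(m-1)\le1$ within blocks and $\beta d/(n-m)$ across blocks. Thus, everyone expects $d$ friends, of whom a share $\beta$ are outside their block.

\begin{theorem}\label{planted}
Consider a sequence of such models with $K\to\infty$ and $d/\log n\to\infty$. Fix $Q=[l,u]$ with $0<l<u<1$, and let $w=u-l$. Each of the following holds with probability tending to one. If $w>\alpha$, then the society is a single atom. If $w<\alpha$, then:
\begin{itemize}
\item If $K/d\to0$, the atoms are the blocks.
\item If $K/d\to\infty$ and $K/(md)\to0$, the atoms are the blocks when $\beta<\min(u,1-l)$, and are all singletons when $\beta>\min(u,1-l)$.
\item If $K/(md)\to\infty$, the atoms are the blocks when $\beta<w$, and are all singletons when $\beta>w$.
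\end{itemize}
Moreover, if $\alpha=1/2$ and $K/d$ converges to any positive constant, then there is a fixed interval of positive width for which all atoms are singletons with probability tending to one.
\end{theorem}

When $w<\alpha$, the atoms of the expected network are the blocks for large $n$, in all three cases. So the last statement shows that $\Gamma=o(d)$ cannot be weakened to $\Gamma\le cd$ in Theorem~\ref{meanfield}, for any $c>0$.

The two transitions have a common explanation. Each block can be switched on or off, which provides $K$ binary choices. Once $K$ is large compared with $d$, there are enough choices to control what one person sees outside their block. That person can then be made to act alone if outside friends suffice to cross the interval. Once $K$ is large compared with $md$, there are enough choices to control what a whole block sees. Part of the block can then defect together, so outside friends need only cover the width of the interval.

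In the singleton cases, a convention that separates two members of a block in one draw almost never survives another draw, since for any fixed set of adopters their shares are nearly equal. A different convention separates them instead.

The theorem also carries a warning about data. Suppose that the true network falls in the first case, and that a survey misses enough links to fall in the second, with $\beta>\min(u,1-l)$. Then two independent surveys agree that all atoms are singletons, although the true atoms are the blocks. Agreement between surveys is guaranteed by Theorem~\ref{main}, so it is not evidence that they are correct.

\section{Concluding Remarks}

When links are independent and degrees grow faster than $\log n$, robust atoms are determined by the process that forms the network, up to a vanishing change in thresholds. This is so even though they are defined from a set of equilibria that can be exponentially large and specific to the realized links. They are the atoms of the expected network when, in addition, people have many more friends than social circles.

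Several questions remain. We have no formula for the population atoms outside the cases in Theorems~\ref{meanfield} and~\ref{planted}, and we have not located the two transitions within their critical windows. Our constants are far too large for networks of a few hundred people. Finally, the results do not describe the atoms for a single exact threshold, or for strongly dependent links.

\section*{Appendix}

\subsection*{Proofs}

\noindent{\bf Proof of Theorem~\ref{main}:}
We begin with two lemmas. For the first, let $\PP$ be the law of independent Bernoulli variables with means $p_e$, indexed by a finite set, and let $\nu$ be absolutely continuous with respect to $\PP$. For a set $J$ of indices and $y$ in the support of $\nu$, let
\[
m_J=\sum_{e\in J}p_e,\qquad I_J(y)=\frac{\nu(y_J\mid y_{-J})}{\PP(y_J)} .
\]

\begin{lemma}\label{coupling}
There is a coupling of $X\sim\PP$ and $Y\sim\nu$ with the following property. For every $J$ and every $0<r\le m_J$ such that $\EE_\nu I_J\le e^r$,
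\[
\Pr\big(\#\{e\in J:X_e\ne Y_e\}>16\sqrt{m_Jr}\,\big)\le4e^{-r}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{coupling}:}
Order the indices. Let $\pi_e$ be the $\nu$-probability that $y_e=1$ given the earlier coordinates, and set $\pi_e=p_e$ after histories of $\nu$-probability zero. Take independent uniform variables $U_e$ on $[0,1]$, and define in order
\[
X_e=\one\{U_e\le p_e\},\qquad Y_e=\one\{U_e\le\pi_e\},
\]
where $\pi_e$ is evaluated at the earlier coordinates of $Y$. Then $X\sim\PP$ and $Y\sim\nu$. This coupling does not depend on $J$.

Fix $J$. Let $\pi_e[y]$ equal $\pi_e$ if $y_e=1$ and $1-\pi_e$ otherwise, and define $p_e[y]$ likewise. Let
\[
\rho=\prod_{e\in J}\frac{\pi_e[Y]}{p_e[Y]},\qquad
h_e=1-\sqrt{p_e\pi_e}-\sqrt{(1-p_e)(1-\pi_e)},\qquad H=\sum_{e\in J}h_e .
\]
Also let $L=\sum_{e\in J}|\pi_e-p_e|$, and let $D$ be the number of $e\in J$ with $X_e\ne Y_e$. Note that $0<\rho<\infty$ almost surely. We claim that
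\begin{equation}\label{three}
\EE\big[\rho/I_J(Y)\big]\le1,\qquad \EE\big[\rho^{-1/2}e^{H}\big]\le1,\qquad \EE\big[2^De^{-L}\big]\le1 .
\end{equation}

For the first inequality, let $\kappa(y)=\nu(y_{-J})\prod_{e\in J}\pi_e[y]$. Fix $y_{-J}$ and sum over the coordinates in $J$ from last to first. Each $\pi_e$ depends only on earlier coordinates, so the sum is $\nu(y_{-J})$. Thus $\kappa$ is a probability distribution. On the support of $\nu$ we have $\rho/I_J=\kappa/\nu$, which gives the inequality.

For the second, the expectation of $(p_e[Y]/\pi_e[Y])^{1/2}$ given the earlier $U$'s is $1-h_e$, and $(1-h_e)e^{h_e}\le1$. So the partial products over $e\in J$ form a supermartingale. For the third, the conditional probability that $X_e\ne Y_e$ is $t=|\pi_e-p_e|$, and $(1+t)e^{-t}\le1$. The same argument applies, which proves \eqref{three}.

Apply Markov's inequality to $I_J(Y)$ and to the three variables in \eqref{three}. Outside an event of probability at most $4e^{-r}$,
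\[
I_J(Y)\le e^{2r},\qquad \rho\le e^{3r},\qquad H\le r+\tfrac12\log\rho\le\tfrac52r,\qquad D\log2\le L+r .
\]
Since $(\sqrt{\pi_e}-\sqrt{p_e})^2\le2h_e$,
\[
|\pi_e-p_e|\le(\sqrt{\pi_e}-\sqrt{p_e})^2+2\sqrt{p_e}\,\big|\sqrt{\pi_e}-\sqrt{p_e}\big|\le2h_e+2\sqrt{2p_eh_e}.
\]
By the Cauchy--Schwarz inequality, $L\le2H+2\sqrt{2m_JH}\le5r+2\sqrt{5m_Jr}$. Since $r\le m_J$, it follows that $D\le(6+2\sqrt5)\sqrt{m_Jr}/\log2\le16\sqrt{m_Jr}$.\eproof

\medskip

Define the distance between two networks by
\[
\dist(g,g')=\max_i\max_{S\subset N}|s_i(S,g)-s_i(S,g')| .
\]

\begin{lemma}\label{near}
Let $r>0$. If $\nu$ is locally $r$-close to $\PP$, then $g\sim\PP$ and $g'\sim\nu$ can be coupled so that $\dist(g,g')\le32\sqrt{r/d}$ with probability at least $1-5ne^{-r}$. In particular, if $\mathcal A$ is any set of networks with $\PP(\mathcal A)\ge e^{-r}$, then with probability at least $1-5ne^{-r}$ the network $g$ is within distance $32\sqrt{r/d}$ of a member of $\mathcal A$.
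\end{lemma}

\noindent{\bf Proof of Lemma~\ref{near}:}
Distances are at most one, so assume that $32\sqrt{r/d}<1$. Apply Lemma~\ref{coupling} with $J$ equal to the pairs involving $i$, for each $i$. By the Chernoff bound, $i$ has fewer than $m_i/2$ friends in $g$ with probability at most $e^{-m_i/8}\le e^{-r}$. So, with probability at least $1-5ne^{-r}$, the neighborhoods $N_i$ in $g$ and $N_i'$ in $g'$ satisfy
\[
\frac{|N_i\triangle N_i'|}{|N_i|}\le\frac{16\sqrt{m_ir}}{m_i/2}\le32\sqrt{r/d}<1\qquad\text{for all }i.
\]
Both sets are then nonempty. The total variation distance between the uniform distributions on them is $1-|N_i\cap N_i'|/\max(|N_i|,|N_i'|)\le|N_i\triangle N_i'|/|N_i|$. This proves the first claim.

For the second, take $\nu=\PP(\,\cdot\mid\mathcal A)$. On its support, $\nu(g_i\mid g_{-i})/\PP(g_i)=1/\PP(\mathcal A\mid g_{-i})$, while $\nu(g_{-i})=\PP(g_{-i})\PP(\mathcal A\mid g_{-i})/\PP(\mathcal A)$. Thus the $\nu$-expectation of the ratio is at most $1/\PP(\mathcal A)\le e^r$.\eproof

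\medskip

We use two deterministic facts. Suppose that $\dist(g,g')\le\eta$. First, every $Q$-convention of $g'$ is a $Q^{-\eta}$-convention of $g$. Second,
\begin{equation}\label{seedmono}
F(q-\eta,k,g)\ge F(q,k,g').
\end{equation}
To see \eqref{seedmono}, use the same seeds in both networks. By induction, everyone added in $g'$ at threshold $q$ is added in $g$ at threshold $q-\eta$. If $S$ is the final set in $g'$, then $s_i(S,g)\ge q-\eta$ for all $i\in S$. So no member of $S$ can be the first of them to be removed in $g$.

Now consider the grid $\{0,1/n,\ldots,1\}$. For each $Q$ with both ends on the grid and each pair $i,j$, list the event that they are separated at $Q$ if this has probability at least $1/2$, and list its complement otherwise. For each $q$ on the grid and each $k$, list the events $\{F(q,k,g)\ge F^*(q,k)\}$ and $\{F(q,k,g)\le F^*(q,k)\}$. There are at most $2n^4$ listed events, each of probability at least $1/2$.

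Apply Lemma~\ref{near} with $r=6\log n$. With probability at least $1-10/n$, the network $g$ is within $\eta=32\sqrt{6\log n/d}$ of some member of every listed event. Assume that this holds. Since $d\le n$, we have $\eta+1/n\le\delta$.

Fix any $Q$. Round its ends to the grid in the direction of $Q^{-1/n}$ to obtain $Q_1$, and in the direction of $Q^{+1/n}$ to obtain $Q_2$.

If $i$ and $j$ are in different parts of $A^*(Q)$, then they are separated at $Q$, and hence at $Q_1$, with probability at least $1/2$. So some $g'$ within $\eta$ of $g$ has a $Q_1$-convention that separates them. This is a $Q^{-\delta}$-convention of $g$. Hence $A^*(Q)\preceq A(Q^{-\delta},g)$.

If $i$ and $j$ are tied at $Q$, then they are tied at $Q_2$. So some $g'$ within $\eta$ of $g$ has no $Q_2$-convention that separates them. Any $Q^{+\delta}$-convention of $g$ is a $Q_2$-convention of $g'$, so $i$ and $j$ are in the same atom of $A(Q^{+\delta},g)$. By transitivity, $A(Q^{+\delta},g)\preceq A^*(Q)$.

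Finally, round $q$ down to $q_1$ and up to $q_2$ on the grid. The median is nonincreasing in the threshold. Applying \eqref{seedmono} to the listed events gives
\[
F(q_2+\eta,k,g)\le F^*(q_2,k)\le F^*(q,k)\le F^*(q_1,k)\le F(q_1-\eta,k,g),
\]
which implies the second conclusion.\eproof

\bigskip
\noindent{\bf Proof of Corollary~\ref{dichotomy}:}
Permuting the members of a block preserves $\PP$, and hence preserves ties. Suppose that a member $i$ is tied to some $j\ne i$. If $j$ is in the block, then all pairs in the block are tied. If not, then every member is tied to $j$. Either way the block lies within one population atom. If no member is tied to anyone else, then all are singletons. The remaining claim follows from Theorem~\ref{main}.\eproof

\bigskip
\noindent{\bf Proof of Proposition~\ref{rate}:}
Form $\lfloor n/(2k+3)\rfloor-1$ separate groups, and put the remaining people in one separate clique. Each group has two cliques of size $k+1$ and a broker, who is linked to each member of these two cliques with probability $1/2$. Then $d=k+1/2$.

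Let $[l,u]$ be $Q^{+\delta}$ or $Q^{-\delta}$, and let $n$ be large. The shares of two members of a clique differ by $O(1/k)$, so no convention splits a clique. Consider a broker who has friends, and let $z$ be the share of them in the first clique. If $z<l$, then the first clique is a convention that excludes the broker. Conversely, if a convention separates the broker from the first clique, then the two cliques disagree, so either $z<l$ or $z\le1-u<l$. Thus, the broker is separated from the first clique if and only if $z<l$.

Fix a member of the first clique. If $\Pi_n$ separates that member from the broker, then the bracketing fails when $z>1/2+\delta$. Otherwise, it fails when $z<1/2-\delta$. By the standard lower bound on binomial tails, each of these events has probability at least $C^{-1}e^{-C\delta^2k}$ for an absolute constant $C$. This is at least $n^{-1/4}$ for small $c$ and large $n$. There are at least $\sqrt n/3$ independent groups, so the bracketing fails with probability tending to one.\eproof

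\bigskip
\noindent{\bf Proof of Proposition~\ref{dependent}:}
Couple $g'\sim\nu$ with $g\sim\PP$ as in Lemma~\ref{near}. The coupling fails with probability at most $5/n$. Apply Theorem~\ref{main} to $g$, and transfer its conclusions to $g'$ by the two deterministic facts in its proof.\eproof

\bigskip
\noindent{\bf Proof of Theorem~\ref{meanfield}:}
Let $G$ be the adjacency matrix of $g$, let $M$ be the diagonal matrix of the $m_i$, and let $E=M^{-1}(G-\EE G)$. By Chernoff bounds on the degrees, with probability tending to one,
\begin{equation}\label{shares}
s_i(S,g)-s_i(S,P)=(E\one_S)_i+O\big(\sqrt{\log n/d}\,\big)\qquad\text{uniformly in } i \text{ and } S.
\end{equation}

Let $w=u-l$. Let $\varphi$ equal $0$ below $l+w/4$, equal $1$ above $u-w/4$, and be linear in between. Then $\varphi(0)=0$ and $\varphi$ is $(2/w)$-Lipschitz. Let
\[
\mathcal H=\{\varphi(P\one_S):S\subset N\},
\]
where $\varphi$ is applied to each coordinate. We need two estimates.

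\smallskip
\emph{A bound at each node.} Fix $i$ and let $V=\max_{h\in\mathcal H}|\sum_j(G_{ij}-p_{ij})h_j|$. Let $\sigma_j$ be independent uniform signs. The contraction principle \citep[Theorem 4.12]{lt} states that, for a bounded set $T$ of vectors and a $\lambda$-Lipschitz function $\varphi$ with $\varphi(0)=0$,
\[
\EE\sup_{t\in T}\Big|\sum_j\sigma_j\varphi(t_j)\Big|\le2\lambda\,\EE\sup_{t\in T}\Big|\sum_j\sigma_jt_j\Big| .
\]
Symmetrize, and then apply this conditionally on $G$ to the coordinates with $G_{ij}=1$:
\begin{align*}
\EE V&\le2\,\EE\max_{h\in\mathcal H}\Big|\sum_j\sigma_jG_{ij}h_j\Big|
\le\frac8w\,\EE\max_S\Big|\sum_{k\in S}\sum_j\sigma_jG_{ij}P_{jk}\Big|\\
&\le\frac8w\sum_k\EE\Big|\sum_j\sigma_jG_{ij}P_{jk}\Big|
\le\frac8w\sum_k\Big(\sum_jp_{ij}P_{jk}^2\Big)^{1/2}\le\frac8w\sqrt{\Gamma m_i}.
\end{align*}
The event $\{V\le2\,\EE V\}$ has probability at least $1/2$. Also, $V$ depends only on $i$'s links, and changing one of them changes $V$ by at most one. Apply Lemma~\ref{coupling} with $r=2\log n$ to the law conditioned on this event, as in the proof of Lemma~\ref{near}. It gives $V\le2\,\EE V+16\sqrt{2m_i\log n}$ with probability at least $1-4/n^2$. Hence, with probability tending to one,
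\begin{equation}\label{uniform}
\max_i\max_{h\in\mathcal H}|(Eh)_i|\le\frac{16}{w}\sqrt{\Gamma/d}+16\sqrt{2\log n/d}=o(1).
\end{equation}

\smallskip
\emph{A spectral bound.} The matrix Bernstein inequality \citep[Theorem 1.4]{tropp} states the following. If $Z_e$ are independent, symmetric, mean-zero $n\times n$ matrices with $\|Z_e\|\le R$ and $\|\sum_e\EE Z_e^2\|\le v$, then $\Pr(\|\sum_eZ_e\|\ge t)\le2n\exp(-t^2/(2v+2Rt/3))$. The matrix $M^{-1/2}(G-\EE G)M^{-1/2}$ is such a sum over pairs, with $R=v=1/d$. So, with probability tending to one,
\begin{equation}\label{spectral}
\|Ey\|_M\le o(1)\,\|y\|_M\quad\text{for all }y,\qquad\text{where }\|y\|_M^2=\sum_im_iy_i^2 .
\end{equation}

\smallskip
Assume \eqref{shares}--\eqref{spectral}. By \eqref{shares} and \eqref{uniform}, whenever $\one_S\in\mathcal H$ the shares of $S$ in $g$ and in $P$ differ by at most $\gamma$. So it suffices to show that $\one_S\in\mathcal H$ for every $Q$-convention of either network.

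If $S$ is a $Q$-convention of $P$, then $\one_S=\varphi(P\one_S)\in\mathcal H$.

Suppose that $S$ is a $Q$-convention of $g$. Let $h=\varphi(P\one_S)$ and $y=\one_S-h$, and let $B$ be the support of $y$. If $i\in B\cap S$, then $s_i(S,g)\ge u$ and $s_i(S,P)<u-w/4$. If $i\in B\setminus S$, then $s_i(S,g)<l$ and $s_i(S,P)>l+w/4$. In both cases \eqref{shares} gives $|(E\one_S)_i|\ge w/4-o(1)$, and then \eqref{uniform} gives $|(Ey)_i|\ge w/8$ for large $n$. Since $|y|\le\one_B$, \eqref{spectral} implies that
\[
\frac w8\,\|\one_B\|_M\le\|Ey\|_M\le o(1)\,\|\one_B\|_M .
\]
Thus $B$ is empty, and $\one_S=h\in\mathcal H$.\eproof

\bigskip
\noindent{\bf Proof of Lemma~\ref{diversity}:}
Fix $i$. For (i), let $\tilde p$ be the matrix of rank $K$ and let $\tilde P_{jk}=\tilde p_{jk}/m_j$. Then $\tilde P\ge P$ entrywise, and the row sums of $\tilde P$ are at most $1+1/d$. Let $c_k$ be the nonnegative vector with entries $\sqrt{P_{ij}}\,\tilde P_{jk}$, $j\in N$. It suffices to bound $(\sum_k\|c_k\|)^2$. Omitting zero vectors, let $Z=\sum_kc_kc_k^{\top}/\|c_k\|$. This symmetric matrix has rank at most $K$ and trace $\sum_k\|c_k\|$. Therefore
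\[
\Big(\sum_k\|c_k\|\Big)^2\le K\operatorname{tr}(Z^2)=K\sum_{k,k'}\frac{(c_k\cdot c_{k'})^2}{\|c_k\|\|c_{k'}\|}\le K\sum_{k,k'}c_k\cdot c_{k'}=K\Big\|\sum_kc_k\Big\|^2\le K(1+1/d)^2 .
\]

For (ii), let $a_k=\max_{j:\,p_{ij}>0}P_{jk}$. Then $\sum_jP_{ij}P_{jk}^2\le a_k(P^2)_{ik}$. Since $\sum_k(P^2)_{ik}=1$, the claim follows from the Cauchy--Schwarz inequality.\eproof

\bigskip
\noindent{\bf Proof of Theorem~\ref{planted}:}
Let $p=\alpha d/(m-1)$. Since $d/\log n\to\infty$, a sum of independent Bernoulli variables with mean at most $d$ is within $o(d)$ of its mean, except with probability $o(n^{-c})$ for every fixed $c$. We use this for polynomially many sums without further comment. In particular, everyone has $(\alpha+o(1))d$ friends in their own block, $(\beta+o(1))d$ outside it, and $o(d)$ in any one other block. The bound \eqref{spectral}, whose proof needs only $d/\log n\to\infty$, gives $\|G-\EE G\|=o(d)$.

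If $T$ makes up a fraction $y\in(0,1)$ of a set $C$, let $z=\one_T-y\one_C$. Then $\|z\|^2=|C|y(1-y)$ and, for any vector $f$,
\begin{equation}\label{gap}
z\cdot f=\|z\|^2\,\big(\text{average of $f$ on }T-\text{average of $f$ on }C\setminus T\big).
\end{equation}
We first rule conventions out, and then construct them.

\smallskip
\emph{Step 1: if $w>\alpha$, there is a single atom.}
Suppose that $S$ is a convention other than $\emptyset$ and $N$. The entries of $G\one_S$ on $S$ exceed those off $S$ by at least $(w-o(1))d$. The same is true with $S$ replaced by its complement, since degrees are $(1+o(1))d$. Let $T$ be the smaller of the two sets and let $C=N$, so that $\|\one_T\|\le\sqrt2\|z\|$. By \eqref{gap}, $z\cdot G\one_T\ge(w-o(1))d\|z\|^2$.

The constant vector is an eigenvector of $\EE G$, and the other eigenvalues are $\alpha d-\beta d/(K-1)$ and $-p$. Thus $z\cdot(\EE G)\one_T\le\alpha d\|z\|^2$, and so $z\cdot G\one_T\le(\alpha+o(1))d\|z\|^2$. This is a contradiction.

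\smallskip
\emph{Step 2: if $\beta<w$, no block is split.}
Suppose that a convention $S$ splits the block $b$. Members of $S\cap b$ have at least $(u-\beta-o(1))d$ friends in $S\cap b$, while the other members of $b$ have at most $(l+o(1))d$. Let $T$ be the smaller of $S\cap b$ and $b\setminus S$, and let $C=b$. As in Step 1, $z\cdot G\one_T\ge(w-\beta-o(1))d\|z\|^2$. But $z\cdot(\EE G)\one_T=-p\|z\|^2$, so $z\cdot G\one_T\le o(d)\|z\|^2$. This is a contradiction.

\smallskip
\emph{Step 3: if $K=o(md)$ and $\beta<\min(u,1-l)$, no block is split.}
Consider a block $b$, a subset $T\subset b$, and a union $S_0$ of other blocks. The number of links between $T$ and $S_0$ differs from its mean by more than $\eta md$ with probability at most $2e^{-\eta^2md/3}$, for $\eta\le1$. There are at most $K2^{K+m}=e^{o(md)}$ such triples. So we may assume that all these differences are $o(md)$.

Suppose that a convention $S$ splits some blocks, and let $U$ be their union. For a split block $b$, let $T=S\cap b$ and $y_b=|T|/m$. Then
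\[
(u-\beta-o(1))d\,|T|\le\one_T\cdot G\one_T\le p|T|^2+o(d)|T|,
\]
so $\alpha y_b\ge u-\beta-o(1)$. The same argument for $b\setminus S$ gives $\alpha(1-y_b)\ge1-l-\beta-o(1)$. Hence $y_b(1-y_b)\ge c$ for a constant $c>0$.

Let $z$ be the sum of $\one_{S\cap b}-y_b\one_b$ over the split blocks. By \eqref{gap}, $z\cdot G\one_S\ge c(w-o(1))d|U|$. On the other hand,
\[
z\cdot G\one_S=z\cdot(\EE G)\one_S+z\cdot(G-\EE G)\one_{S\setminus U}+z\cdot(G-\EE G)\one_{S\cap U}.
\]
The first term equals $-p\|z\|^2\le0$. The second is $o(md)$ per split block, because $S\setminus U$ is a union of other blocks. The third is $o(d)|U|$ by the spectral bound. The total is at most $o(d)|U|$, which is a contradiction.

\smallskip
\emph{Step 4: if $w<\alpha$, people in different blocks are separated.}
There is a fixed $x\in(0,1)$ with
\begin{equation}\label{x}
\beta x<l\qquad\text{and}\qquad\alpha+\beta x>u.
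\end{equation}
In any fixed union of $\lfloor xK\rfloor$ blocks, members have shares $\alpha+\beta x+o(1)$ and others have shares $\beta x+o(1)$, so it is a convention. For each pair of blocks, take such a union that contains exactly one of them.

Together with Theorem~\ref{meanfield} and Lemma~\ref{diversity}(i) for the case $K=o(d)$, Steps 2--4 prove all the claims that the atoms are the blocks. For the singleton cases, it remains to separate any two given members $v,v'$ of a block $b$. Each construction below fails with probability $o(n^{-2})$, so all pairs can be handled at once.

We use the following observation. Suppose that $S$ is determined by the links that touch $b$, and that $S\setminus b$ is a union of $(x+o(1))K$ blocks, where $x$ satisfies \eqref{x}. Conditional on the links that touch $b$, the others are still independent. Also, everyone outside $b$ has only $o(d)$ friends in $b$. So everyone outside $b$ satisfies their convention inequality, as in Step 4, and only the members of $b$ need to be checked. Let $S_*$ be a fixed union of $\lfloor xK\rfloor$ blocks other than $b$.

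\smallskip
\emph{Step 5: singletons when $K/d\to\infty$ and $\beta>\min(u,1-l)$.}
Suppose that $\beta>u$. Let $S$ consist of $v$, the set $S_*$, and every block other than $b$ that contains a friend of $v$. This adds $O(d)=o(K)$ blocks to $S_*$. The share of $v$ is $\beta+o(1)>u$. Since $S$ depends only on $v$'s links, every other member of $b$ has share $\beta x+o(1)<l$. So $S$ is a convention that separates $v$ from $v'$.

If instead $\beta>1-l$, apply this construction to the interval $[1-u,1-l]$ and take the complement. All inequalities hold with fixed slack, so the complement is a $Q$-convention.

\smallskip
\emph{Step 6: singletons when $K/(md)\to\infty$ and $\beta>w$.}
There is a fixed $y\in(0,1)$ with $\alpha y<l$ and $\alpha y+\beta>u$. Fix $T\subset b$ of size $\lfloor ym\rfloor$ that contains $v$ but not $v'$. This is possible since $m>\alpha d\to\infty$. Let $S$ consist of $T$, every block other than $b$ that contains a friend of a member of $T$, and every block of $S_*$ that has no link to $b$. Only $O(md)=o(K)$ blocks have a link to $b$, so the observation applies.

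Members of $T$ have shares $\alpha y+\beta+o(1)>u$. An outside friend of $i\in b\setminus T$ is in $S$ only if that friend's block has a link to $T$. There are $o(K)$ such blocks, and they are determined independently of $i$'s outside links. Thus $i$ has $o(d)$ such friends, and has share $\alpha y+o(1)<l$. So $S$ is a convention that separates $v$ from $v'$.

\smallskip
\emph{Step 7: singletons when $\alpha=1/2$ and $K/d\to\kappa\in(0,\infty)$.}
Let $x=1-e^{-1/(2\kappa)}$ and choose $x/2<l<u<1/2$. Then $w<\alpha$ and \eqref{x} holds, so Step 4 applies. Each block other than $b$ contains a friend of $v$ independently, with probability $x+o(1)$. Since $K/\log n\to\infty$, there are $(x+o(1))K$ such blocks, except with probability $o(n^{-2})$. Let $S$ consist of $v$ and these blocks. The share of $v$ is $1/2+o(1)>u$, and the other members of $b$ have shares $x/2+o(1)<l$. So $S$ is a convention that separates $v$ from $v'$.\eproof

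\end{document}
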